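\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{The Spectrum of Fat Tails, and Swimmers in a\\ Stochastic Two-Dimensional Navier--Stokes Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a $d$-dimensional linear system with constant linear feedback, additive white Gaussian noise and colored multiplicative noise. The latter is generated by a Markov process that is dissipative, smoothing and, together with its linearization, approximately controllable. We prove that the finite-time Lyapunov exponents have an analytic joint Cram\'er function, and that a steady state exists exactly when the top exponent is negative. The components of the steady state along the Oseledets directions have exact power-law tails with $d$ different exponents, all given by one variational formula. We then verify the hypotheses for the velocity gradient along a fluid trajectory of the Navier--Stokes equations on the two-dimensional torus, at any positive viscosity, under homogeneous white-in-time forcing of as few as four Fourier modes. The fat tail predicted for the linearized separation of two swimmers is thus derived from the equations of fluid motion, for every stabilizing gain.
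\end{abstract}

\section{Introduction}

That multiplicative noise produces power laws has been known since the work of Kesten \cite{Kesten} and Goldie \cite{Goldie}. For independent random matrices the theory is detailed. It covers irreducible recursions \cite{GLP}, triangular recursions \cite{MS}, and joint large deviations of the Lyapunov exponents \cite{Sert}. Scalar recursions have also been treated for Markov coefficients satisfying a minorization condition \cite{Roit,Coll}. In hydrodynamics the same mechanism predicts an algebraic tail for the length of a polymer \cite{BFL,Ch00,FGV}. There the existence of a Cram\'er function for the flow is an assumption.

Chertkov \cite{Ch} brought this picture to control. He argued that linear feedback leaves fat tails under any multiplicative noise in general position, and that each Oseledets component of the state has its own exponent. A quadratic expansion of the Cram\'er function led him to exponents that are linear in the gain. His leading example is an active swimmer that follows a passive one in a chaotic flow. The arguments of \cite{Ch} for colored noise are heuristic. This paper makes two contributions.

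\smallskip\noindent
(1) We define general position by three hypotheses, (H1)--(H3) below. Under them we construct the joint Cram\'er function $S$ of the closed-loop exponents $\lambda_1\ge\dots\ge\lambda_d$. For every stabilizing gain, the component of the steady state $x$ along the $i$-th Oseledets vector $f_i$ satisfies
\begin{equation}\label{eq:main}
\PP(|x\cdot f_i|>r)\sim C_i\,r^{-\alpha_i},\qquad
\alpha_i=\inf_{j\le i,\ \lambda:\,\lambda_j>0}\ \frac{S(\lambda)+\sum_{k=j+1}^{i}(\lambda_j-\lambda_k)}{\lambda_j},
\end{equation}
with $C_i>0$ and $\alpha_1<\dots<\alpha_d$. The formula is the same for all noises in the class. For a scalar gain, the linear law for $\alpha_1$ is its first-order expansion at the stability threshold, and it can fail at large gain.

\smallskip\noindent
(2) We prove that the two-dimensional stochastic Navier--Stokes flow on the torus is in general position. This holds for every viscosity and for every homogeneous forcing of finitely many modes that satisfies the condition of Hairer and Mattingly \cite{HM}. Hence this flow has a Cram\'er function, and \eqref{eq:main} holds for the linearized separation of the swimmers.

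\smallskip
The closest results for Navier--Stokes are the following. Bedrossian, Blumenthal and Punshon-Smith, forcing all high modes, proved that the top Lagrangian exponent is positive \cite{BBP1} and analyzed the twisted projective semigroup for small moments \cite{BBP2}. Cooperman and Rowan \cite{CR} obtained positivity and scalar mixing with finitely many forced modes. Nersesyan, Peng and Xu \cite{NPX} proved large deviations for Eulerian occupation measures, using bounded potentials, and \cite{JNPS} treats particle trajectories under bounded forcing. Tails at an arbitrary gain require moments of all orders, for an unbounded potential, and no minorization condition is known under this forcing. To our knowledge, both the formula for $i\ge2$ and the Cram\'er function and power law for Navier--Stokes are new.

Section \ref{sec:model} sets up the model and two examples. Section \ref{sec:css} constructs the Cram\'er function and the steady state, and Section \ref{sec:tails} proves \eqref{eq:main}. A reader interested only in the fluid can read the statements of Theorems \ref{th:1} and \ref{th:2} and pass to Section \ref{sec:ns}.

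\section{Basic Dynamic Model}\label{sec:model}

Let $d\ge2$ and $\kappa>0$. The state $x\in\R^d$ and the time-ordered exponential $W$ obey
\begin{equation}\label{eq:sde}
dx=(\sigma_t-\Phi)x\,dt+\sqrt\kappa\,d\xi_t,\qquad \dot W=(\sigma_t-\Phi)W,\quad W_0=1 .
\end{equation}
The constant matrix $\Phi$ collects the feedback gain and the constant part of the dynamics. The standard Brownian motion $\xi$ is independent of everything that generates $\sigma$.

The noise $\sigma$ comes from a Markov process $\omega$, the \emph{driver}, in a separable Hilbert space $H$. The driver is forced by a standard Brownian motion $w$ in a finite-dimensional Euclidean space $E$. Precisely, let $C_0$ be the space of continuous paths $[0,1]\to E$ starting at $0$. Then $\omega_1$ and the integrable path $(\sigma_t)_{t\le1}$ are measurable functions of $\omega_0=\omega\in H$ and $w\in C_0$. The same functions are applied on each later unit interval.

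If $\tr\sigma\equiv0$ (the incompressible case), let $\GG$ be the set of matrices with determinant $e^{-\tr\Phi}$. Otherwise let $\GG$ be the set of matrices with positive determinant. Put
\[
\fa=\{\lambda\in\R^d:\operatorname{diag}(e^{\lambda_i})\in\GG\},\qquad \fa_+=\{\lambda\in\fa:\lambda_1\ge\dots\ge\lambda_d\}.
\]
We say that the noise is \emph{in general position} if the following three conditions hold.

\smallskip\noindent
\textbf{(H1) Smoothing and dissipation.} The map $(\omega,w)\mapsto(\omega_1,W_1)$ is $C^1$ from $H\times C_0$ to $H\times\GG$. There are a Hilbert space $H'$, compactly embedded in $H$, and a measurable function $Q(\omega,w)$ that bounds
\begin{itemize}\itemsep0pt
\item $\sup_{t\le1}\|W_t^{\pm1}\|$ and $1+\|\omega_1\|_{H'}$;
\item the $H'\times\R^{d\times d}$ norm of the derivative of $(\omega_1,W_1)$ in each direction $(y,b)$ with $\|y\|+\|\dot b\|_{L^2}\le1$.
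\end{itemize}
For some $\eta>0$ and $\gamma<1$, the function $V(\omega)=e^{\eta\|\omega\|^2}$ satisfies $\EE[Q^pV(\omega_1)^2]\le C_pV(\omega)^{2\gamma}$ for all $p$.

\smallskip\noindent
\textbf{(H2) Linear controllability.} For each $\omega$ and almost every $w$, the derivatives $D_b(\omega_1,W_1)$ along polynomial paths $b\in C_0$ are dense in $H\times T_{W_1}\GG$.

\smallskip\noindent
\textbf{(H3) Controllability.} For each $\omega$, the range of $w\mapsto(\omega_1,W_1)$ is dense in $H\times\GG$.

\subsection{Swimmers in a Navier--Stokes Flow}\label{sec:swim}

Let $H$ be the space of mean-zero $L^2$ functions of $\theta\in(\R/2\pi\mathbb Z)^2$. The velocity with vorticity $\Omega\in H$ is $v[\Omega]=\nabla^\perp\Delta^{-1}\Omega$. For $\nu>0$ consider
\begin{equation}\label{eq:ns}
d\Omega=(\nu\Delta\Omega-v[\Omega]\cdot\nabla\Omega)\,dt+dw .
\end{equation}
Write $E_k=\operatorname{span}\{\cos k\cdot\theta,\sin k\cdot\theta\}$. We assume the following about the forcing.

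\smallskip\noindent
\textbf{(F)} The Brownian motion $w$ takes values in $E=\sum_{k\in\cK}E_k$, and its covariance operator is a positive multiple of the identity on each $E_k$, $k\in\cK$. The set $\cK=-\cK\subset\mathbb Z^2\setminus\{0\}$ is finite, generates $\mathbb Z^2$, and contains two vectors of different lengths.

\smallskip
An example is $\cK=\{\pm(1,0),\pm(1,1)\}$. The passive swimmer follows the fluid, $\dot Y=v[\Omega_t](Y)$. As in \cite{Ch}, the velocity difference between the swimmers is linearized. Their separation then solves \eqref{eq:sde} with $\sigma_t=\nabla v[\Omega_t](Y_t)$. For scalar $\Phi$ the same equation describes a passive Hookean polymer.

As driver we take the vorticity seen by the passive swimmer, $\omega_t=\Omega_t(Y_t+\cdot)$. This is the quasi-Lagrangian variable of \cite{BL}. Translations act orthogonally on each $E_k$, so by L\'evy's characterization the translated forcing is again a Brownian motion with the same law. Calling it $w$, we obtain
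\begin{equation}\label{eq:ql}
d\omega=(\nu\Delta\omega-B(\omega,\omega))\,dt+dw,\qquad B(f,g)=(v[f]-v[f](0))\cdot\nabla g,
\end{equation}
and $\sigma_t=\sigma[\omega_t]$, where $\sigma[f]=\nabla v[f](0)$. Section \ref{sec:ns} verifies (H1)--(H3).

\subsection{Colored Noise in Any Dimension}\label{sec:ou}

Let $H=E$ be the space of all, or of all traceless, $d\times d$ matrices. Let $d\omega=-\omega\,dt+dw$ and $\sigma=\Gamma(\omega)$, where $\Gamma$ is a smooth diffeomorphism of $H$ with bounded derivative. Then (H1) holds for small $\eta$, with $Q=\exp C(1+\|\omega\|+\sup\|w\|)$. The variation of the driver can be any polynomial path starting at $0$, which gives (H2). The path $\sigma$ can be any continuous path starting at $\Gamma(\omega)$, which gives (H3).

\section{Control of Steady State}\label{sec:css}

Let $a(W)$ be the vector of logarithms of the singular values of $W$, in decreasing order. The finite-time Lyapunov exponents are $\lambda(n)=a(W_n)/n\in\fa_+$. A \emph{steady state} is an invariant probability law of the Markov chain $(\omega_n,x_n)$.

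\begin{theorem}\label{th:1}
Assume (H1)--(H3). The driver has a unique stationary law. Under this law:
\begin{enumerate}\itemsep0pt
\item[(a)] The vectors $\lambda(n)$ satisfy the large deviation principle on $\fa_+$ with speed $n$. The rate function $S$ is the restriction of a real-analytic, strictly convex, superlinear function on $\fa$. Its only zero $\bar\lambda$ satisfies $\bar\lambda_1>\dots>\bar\lambda_d$.
\item[(b)] A steady state exists if and only if $\bar\lambda_1<0$, and it is then unique.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{Transfer Operators}

We transport an orthonormal frame along with the driver. For $z=(\omega,F)\in Z=H\times SO(d)$, the Gram--Schmidt procedure gives
\[
W_1F=F_1R,\qquad F_1\in SO(d),\quad R\text{ upper triangular},\quad R_{ii}=e^{\ell_i}.
\]
Put $z_1=(\omega_1,F_1)$. Iteration defines a Markov chain $z_n$, and $\ell(n)$ denotes the sum of the vectors $\ell$ over the first $n$ steps. We have $|\ell_i|\le\log Q$, and the derivatives of $(F_1,\ell)$ are at most $CQ^2$.

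The map $W_1\mapsto(F_1,\ell)$ is a submersion of $\GG$ onto $SO(d)\times\fa$, and Wiener measure has full support. Therefore (H3) implies:
\begin{equation}\label{eq:irr}
\text{for every $z$, the law of $(z_1,\ell)$ charges every nonempty open subset of }Z\times\fa .
\end{equation}
By (H1), for all $p$ and $M$,
\begin{equation}\label{eq:drift}
\EE[Q^pV(\omega_1)]\le C_pV(\omega)^\gamma,\qquad \EE[Q^pV(\omega_1);\,Q>M]\le C_pV(\omega)/M .
\end{equation}
On the event $\{Q\le M\}$, the point $z_1$ lies in a compact set $\cC_M$ that does not depend on $z$.

Let $\|g\|_V=\sup|g|/V$. Let $\cB$ be the Banach space of complex $C^1$ functions on $Z$ with finite norm
\[
\|g\|_\cB=\|g\|_V+\sup\frac{|Dg|}{(1+\|\omega\|)V}.
\]
It contains $1$ and $V$. For $q\in\mathbb C^d$ define
\[
L_qg(z)=\EE[e^{q\cdot\ell}g(z_1)],\qquad\text{so that}\qquad L_q^ng(z)=\EE[e^{q\cdot\ell(n)}g(z_n)] .
\]
The integrand and its derivative are continuous in $z$ and bounded by $C\|g\|_\cB Q^pV(\omega_1)$. By (H1) they are locally uniformly integrable. So we may differentiate under the expectation, and $L_q$ is bounded on $\cB$ and for $\|\cdot\|_V$. Expanding the exponential shows that $q\mapsto L_q$ is entire.

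\begin{lemma}\label{lem:cpt}
For every $q\in\mathbb C^d$, the operator $L_q^3$ is compact on $\cB$.
\end{lemma}

We trade a variation of the initial state for a variation of the noise, as in \cite{HM,CR,NPX}, and conclude as in \cite{Hen}. A density argument replaces the quantitative inversion of the Malliavin matrix.

\begin{proof}
Write $L=L_q$.

\emph{Step 1.} We show that for every compact set $\mathcal T$ of tangent vectors $(z,y)$ and every $\varepsilon>0$,
\begin{equation}\label{eq:loc}
|D(Lg)(z)y|\le\varepsilon\|g\|_\cB+C_{\mathcal T,\varepsilon}\|g\|_V\quad\text{on }\mathcal T .
\end{equation}
Call a random path \emph{simple} if it is a finite sum $b=\sum_j\chi_j(w)b_j$. Here the $b_j$ are polynomial paths, and the $\chi_j$ are smooth functions of finitely many values of $w$, bounded together with their derivatives.

Fix $(z,y)$ and put $m=|e^{q\cdot\ell}|(1+\|\omega_1\|)V(\omega_1)$. Consider the Hilbert space of random tangent vectors at $z_1$ that are square integrable for $m\,d\PP$. The vectors $D_bz_1$ with $b$ simple are dense in it. Indeed, let $U$ be orthogonal to all of them. Varying $\chi_j$ gives $\langle U,D_{b_j}z_1\rangle=0$ almost surely, for each member $b_j$ of a countable basis of the polynomial paths. Then $U=0$ by (H2).

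Hence some simple $b$ satisfies $\EE[m|D_yz_1-D_bz_1|]<\varepsilon$. For fixed $b$ this expectation is continuous in $(z,y)$, by uniform integrability. So finitely many $b$ serve all of $\mathcal T$. Now
\begin{align*}
D(Lg)(z)y={}&\EE[e^{q\cdot\ell}Dg(z_1)(D_yz_1-D_bz_1)]+\EE[e^{q\cdot\ell}g(z_1)\,q\cdot(D_y\ell-D_b\ell)]\\
&+\EE[D_b(e^{q\cdot\ell}g(z_1))].
\end{align*}
The first term is at most $\varepsilon\|g\|_\cB$, and the second is at most $C\|g\|_V$. By the Cameron--Martin integration by parts formula, the third equals
\[
\EE\Big[e^{q\cdot\ell}g(z_1)\sum_j\Big(\chi_j\int_0^1\dot b_j\cdot dw-D_{b_j}\chi_j\Big)\Big],
\]
which is also at most $C\|g\|_V$. This proves \eqref{eq:loc}.

\emph{Step 2.} For arbitrary $z$ and $|y|\le1$,
\[
D(L^2g)(z)y=\EE[e^{q\cdot\ell}(q\cdot D_y\ell)\,Lg(z_1)]+\EE[e^{q\cdot\ell}D(Lg)(z_1)D_yz_1].
\]
By \eqref{eq:drift}, the first term is at most $C\|g\|_VV(\omega)$, and the part $\{Q>M\}$ of the second is at most $C\|g\|_\cB V(\omega)/M$. On $\{Q\le M\}$, (H1) places $(z_1,D_yz_1)$ in a compact set independent of $(z,y)$, where Step 1 applies. Choosing first $M$ and then the accuracy in Step 1, we get for every $\varepsilon>0$
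\begin{equation}\label{eq:ly}
\|L^2g\|_\cB\le\varepsilon\|g\|_\cB+C_\varepsilon\|g\|_V .
\end{equation}

\emph{Step 3.} Let $(g_n)$ be bounded in $\cB$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on every $\cC_M$. By \eqref{eq:drift},
\[
\|L(g_n-g_k)\|_V\le C_M\sup_{\cC_M}|g_n-g_k|+C/M .
\]
So along the subsequence $Lg_n$ is Cauchy for $\|\cdot\|_V$. By \eqref{eq:ly}, $L^3g_n$ is Cauchy in $\cB$.
\end{proof}

\subsection{The Leading Eigenvalue}

For real $q$, let $e^{\Lambda(q)}$ be the spectral radius of $L_q$. Call $u\in\R^d$ \emph{effective} if $u\cdot\lambda$ is not constant on $\fa$. This excludes only $0$ and, in the incompressible case, the multiples of $(1,\dots,1)$, along which $\Lambda$ is affine. The coordinate vectors $e_i$ and their differences $e_i-e_j$, $i\ne j$, are effective.

\begin{lemma}\label{lem:pf}
Let $q\in\R^d$ and let $u$ be effective.
\begin{enumerate}\itemsep0pt
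\item[(i)] $\Lambda(q)$ is finite, and $\Lambda(q+su)/s\to\infty$ as $s\to\infty$.
\item[(ii)] The number $e^{\Lambda(q)}$ is an algebraically simple eigenvalue of $L_q$, and the rest of the spectrum lies in a smaller disc. The spectral projection is $g\mapsto\pi_q(g)h_q$, where $h_q>0$ and $\pi_q$ is a positive measure with $\pi_q(V)<\infty$.
\item[(iii)] The spectral radius of $L_{q+iu}$ is less than $e^{\Lambda(q)}$.
\item[(iv)] $\Lambda$ is real-analytic, and $\partial_u^2\Lambda(q)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $O=\{z:\|\omega\|<1\}$, and choose $M$ with $\PP(Q\le M)\ge1/2$ on $O$. Fix $\lambda\in\fa$. The function $z\mapsto\PP(z_1\in O,\,|\ell-\lambda|<1)$ is positive by \eqref{eq:irr} and lower semicontinuous. So it is at least some $p_\lambda>0$ on $\cC_M$. Thus
\[
L_q^2\mathbf 1_O\ge\tfrac12p_\lambda e^{q\cdot\lambda-C|q|}\mathbf 1_O ,
\]
with $C$ independent of $\lambda$. Iterating gives $2\Lambda(q)\ge q\cdot\lambda-C|q|+\log(p_\lambda/2)$. Since $u\cdot\lambda$ can be arbitrarily large, (i) follows.

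(ii) and (iii). Let $N=e^{-\Lambda(q)}L_q$. We first record a positivity property. If $k\ge0$ is continuous, nonzero and at most $CV$, then $Nk$ is continuous, and it is positive by \eqref{eq:irr}. From any bounded set the chain enters some $\cC_M$, with $Q\le M$, with probability at least $1/2$. Hence $N^2k$ is bounded away from zero on bounded sets.

The cone of nonnegative functions has the interior point $V$ in the real part of $\cB$. The Krein--Rutman theorem, applied to the compact operator $N^3$, gives a nonzero $g\ge0$ with $N^3g=g$. Then $h=g+Ng+N^2g$ satisfies $Nh=h$. So $h$ is bounded away from zero on bounded sets.

We claim a maximum principle: \emph{if $g$ is real and continuous, $|g|\le CV$ and $Ng\ge g$, then $g$ is a multiple of $h$.} By \eqref{eq:drift}, $NV\le V/2$ outside some ball $Z_0=\{\|\omega\|\le r_0\}$. Let $c=\sup_{Z_0}g/h$. The function $g_+=\max(g-ch,0)$ vanishes on $Z_0$ and satisfies $g_+\le Ng_+$. Hence $\|g_+\|_V\le\frac12\|g_+\|_V$, so $g_+=0$. Thus $k=ch-g\ge0$, and $k\ge N^2k$. If $k$ were nonzero, it would be bounded away from zero on $Z_0$. Since $h$ is bounded on $Z_0$, this would contradict the definition of $c$. The claim follows.

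By Lemma \ref{lem:cpt}, the nonzero spectrum of $L_{q+iu'}$ consists of isolated eigenvalues of finite multiplicity, for every $u'\in\R^d$. Suppose that $L_{q+iu'}g=\mu g$ with $g\ne0$ and $|\mu|\ge e^{\Lambda(q)}$. Then $N|g|\ge|g|$, so $|g|=ch$. This forces equality in $|L_{q+iu'}g|\le L_q|g|$. Hence, for fixed $z$, the variable $e^{iu'\cdot\ell}g(z_1)/|g(z_1)|$ is almost surely constant. By \eqref{eq:irr}, $u'$ is not effective and $g$ is a multiple of $h$. This proves (iii). With $u'=0$ it also proves geometric simplicity and the absence of other eigenvalues of maximal modulus. A Jordan block would give a real $g$ with $Ng=g+h$, which the maximum principle excludes.

It remains to identify the functional $\pi_q(g)=\lim_n\nu_n(g)$, where $\nu_n(g)=N^ng(z)/h(z)$ for a fixed $z$. The masses $\nu_n(V)$ are bounded, and \eqref{eq:drift} gives $\nu_n(V\mathbf 1_{Z\setminus\cC_M})\le C/M$. So the measures $V\nu_n$ are tight. A weak limit point, divided by $V$, represents $\pi_q$. We have $\pi_qN=\pi_q$ as measures, because $\cB$ separates finite measures.

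(iv) Perturbation theory for a simple eigenvalue \cite[Ch.~VII]{Kato} extends $\Lambda$, $h$ and $\pi$ analytically to complex arguments near $q$. We keep $h$ real at real arguments. Put $q'=q+i\varepsilon u$ and $T=e^{q'\cdot\ell}h_{q'}(z_1)$. Then
\[
\int(\EE|T|-|\EE T|)\,\pi_q(dz)=\big(e^{\Lambda(q)}-|e^{\Lambda(q')}|\big)\pi_q(|h_{q'}|)=\tfrac12\varepsilon^2e^{\Lambda(q)}\partial_u^2\Lambda(q)+o(\varepsilon^2).
\]
On the other hand, $\EE|T|-|\EE T|=\EE[|T|(1-\cos\vartheta)]$, where $\vartheta=\arg(T/\EE T)$. With $\psi=\partial_u\log h_q$, we have pointwise
\[
\vartheta/\varepsilon\to u\cdot\ell+\psi(z_1)-\psi(z)-\partial_u\Lambda(q)\qquad(\varepsilon\to0).
\]
By \eqref{eq:irr}, for every $z$ this limit is nonzero with positive probability. Fatou's lemma gives $\partial_u^2\Lambda(q)>0$.
\end{proof}

Since $L_01=1$ and $\pi_0(1)>0$, we have $\Lambda(0)=0$, and we may take $h_0=1$. Then $L_0^ng\to\pi_0(g)$ for all $g\in\cB$. So $\pi_0$ is the unique invariant law of $z_n$, and it is ergodic. Its $H$-marginal is the unique stationary law of the driver, and $V$ is integrable for it.

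\subsection{The Cram\'er Function}

To pass from $\ell$ to the singular values we use spherical functions. Let $\varrho_i=(d+1-2i)/2$. For $\det W>0$ put $\Xi_q(W)=\int_{SO(d)}e^{q\cdot\ell}\,dF$, where $\ell$ comes from the factorization of $WF$. Harish-Chandra's theory gives two facts \cite[Prop.~7.15]{Knapp}. First, $\Xi_q$ is unchanged when the entries of $q+\varrho$ are permuted. Second, if these entries are nonincreasing, then
\[
\Xi_q(W)\le C(1+|a(W)|)^{C}e^{q\cdot a(W)}.
\]
We also have $\Xi_q(W)\ge c_qe^{q\cdot a(W)}$. Indeed, we may take $W=\operatorname{diag}(e^{a_i})$. For $F$ near the identity its leading minors are near $1$, so $\ell=a+O(1)$.

Integrate $L_q^n1$ against the stationary law of the driver and $dF$. Lemma \ref{lem:pf} gives $\frac1n\log\EE\,\Xi_q(W_n)\to\Lambda(q)$. Consequently,
\begin{equation}\label{eq:sym}
\Lambda(q)\text{ is a symmetric function of the entries of }q+\varrho .
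\end{equation}
Iterating \eqref{eq:drift} gives $\EE e^{p|a(W_n)|}\le C_p^n$ for every $p$. So $\lambda(n)$ is exponentially tight. The event $|a(W_n)|>n^2$ is negligible in every exponential moment, so the polynomial factor above can be dropped:
\begin{equation}\label{eq:mgf}
\tfrac1n\log\EE e^{nq\cdot\lambda(n)}\to\Lambda(q)\quad\text{whenever $q+\varrho$ is nonincreasing.}
\end{equation}

For $\lambda\in\fa$ define $S(\lambda)=\sup_q(q\cdot\lambda-\Lambda(q))$. By Lemma \ref{lem:pf}(i) and (iv), the supremum is attained where $\nabla\Lambda(q)=\lambda$. This $q$ is unique up to non-effective directions and can be chosen analytic in $\lambda$. So $S$ is analytic and strictly convex. It is superlinear because $\Lambda$ is finite everywhere.

On a line of direction $e_i-e_j$, the function $\Lambda$ is strictly convex. By \eqref{eq:sym} it is symmetric about the point where $(q+\varrho)_i=(q+\varrho)_j$. Hence the entries of $\nabla\Lambda(q)$ are ordered exactly as those of $q+\varrho$. In particular the zero $\bar\lambda=\nabla\Lambda(0)$ of $S$ has strictly decreasing entries.

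It also follows that every $\lambda\in\fa_+$ equals $\nabla\Lambda(q)$ for some $q$ covered by \eqref{eq:mgf}. Chebyshev's inequality with this $q$ gives the large deviation upper bound near $\lambda$, and exponential tightness extends it to closed sets. If $\lambda$ is interior to $\fa_+$, then \eqref{eq:mgf} holds in a neighborhood of $q$. Under the law tilted by $e^{nq\cdot\lambda(n)}$ we therefore have $\lambda(n)\to\lambda$ in probability, which gives the lower bound at $\lambda$. Continuity of $S$ extends the lower bound to the boundary. This proves Theorem \ref{th:1}(a).

\subsection{The Stability Threshold}

In the moving frame, $X_n=F_n^{T}x_n$, one step of \eqref{eq:sde} reads
\begin{equation}\label{eq:rec}
X_1=RX_0+\zeta,\qquad \zeta=\sqrt\kappa\,F_1^TW_1\int_0^1W_t^{-1}d\xi_t .
\end{equation}
Given the driver and the frame, $\zeta$ is centered Gaussian, with covariance between $\kappa Q^{-4}$ and $\kappa Q^4$. Condition on everything except the increments of $\xi$ on $[0,1]$. A row of a matrix is at least as long as its diagonal entry. Therefore the $i$-th coordinate $X_n^i$ is conditionally Gaussian, with
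\begin{equation}\label{eq:var}
\text{variance}\ \ge\ \kappa Q^{-4}e^{2(\ell_i(n)-\ell_i(1))},
\end{equation}
where $Q$ refers to the first step.

Suppose $\bar\lambda_1\ge0$. The expansion of $L_q^n1$ at $q=is\,e_1/\sqrt n$ shows that $(\ell_1(n)-n\bar\lambda_1)/\sqrt n$ converges in law to a centered Gaussian of variance $\partial_{e_1}^2\Lambda(0)>0$. By \eqref{eq:var}, $\liminf_n\PP(|x_n|>r)\ge1/2$ for every $r$ and every initial state. So there is no steady state.

Suppose $\bar\lambda_1<0$. Extend the stationary driver to negative times, and let $W^{(n)}$ be the propagator from time $-n$ to time $0$. By part (a) and the Borel--Cantelli lemma, $a(W^{(n)})/n\to\bar\lambda$ almost surely. Since $\EE|\zeta|<\infty$, the sum of the contributions of all past intervals to $x_0$ converges almost surely. It defines a steady state. Two solutions with the same noises merge, because $W_n\to0$. This gives uniqueness and completes the proof of Theorem \ref{th:1}.

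\section{Fat Tails}\label{sec:tails}

The \emph{Oseledets vectors} $f_1,\dots,f_d$ are the limits, up to sign, of the unit eigenvectors of $W^{(n)}W^{(n)T}$, ordered by decreasing eigenvalue. They describe how the past of the noise has stretched space at the moment of observation. (In \cite{Ch} the basis is introduced through $W^TW$. We use the one attached to the endpoint.)

\begin{theorem}\label{th:2}
Assume (H1)--(H3) and $\bar\lambda_1<0$. In the steady state, as $r\to\infty$,
\[
\PP(|x\cdot f_i|>r)\sim C_ir^{-\alpha_i}\quad(1\le i\le d),\qquad \PP(|x|>r)\sim C_1r^{-\alpha_1}.
\]
Here $0<C_i<\infty$ and $0<\alpha_1<\dots<\alpha_d<\infty$. The exponent $\alpha_i$ is the positive root of $\Lambda(se_i)=0$. It is given by \eqref{eq:main}, with $\lambda$ ranging over $\fa_+$.
\end{theorem}

In particular, for $q>0$ the mean-$q$-power criterion $\EE|x|^q<\infty$ of \cite{Ch} holds exactly when $q<\alpha_1$.

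\subsection{The Stationary Frame}

Take the chain $z_n$ stationary on $\mathbb Z$, with law $\pi_0$. The mean of $\ell$ is $\nabla\Lambda(0)=\bar\lambda$. Let $\tau_i$ be the exterior product of the first $i$ columns of $F_0$, with $i<d$. The matrix $F_0^TW^{(n)}F_{-n}$ is upper triangular. By the ergodic theorem, $(W^{(n)})^{-1}$ therefore multiplies the length of $\tau_i$ by
\[
\exp\big(-n(\bar\lambda_1+\dots+\bar\lambda_i)+o(n)\big).
\]
Consider the component of $\tau_i$ orthogonal to the exterior product of the top $i$ eigenvectors of $W^{(n)}W^{(n)T}$. Its length is multiplied by at least $\exp(-n(\bar\lambda_1+\dots+\bar\lambda_{i-1}+\bar\lambda_{i+1})+o(n))$, and its image is no longer than that of $\tau_i$. Since $\bar\lambda_i>\bar\lambda_{i+1}$, this component tends to zero. So the $f_i$ exist and are, up to sign, the columns of $F_0$. Thus $|x\cdot f_i|=|X_0^i|$.

\subsection{The Exponents}

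The function $\Lambda_i(s)=\Lambda(se_i)$ is strictly convex and superlinear. It vanishes at $0$, where its slope is $\bar\lambda_i<0$. So it has a unique positive root $\alpha_i$, and $\Lambda_i'(\alpha_i)>0$.

The points $\varrho+se_i$ and $\varrho+se_{i+1}$ lie on a line of direction $e_i-e_{i+1}$. Their $i$-th and $(i+1)$-th entries differ by $1+s$ and $1-s$ respectively. Symmetry and strict convexity on this line give $\Lambda_{i+1}(s)<\Lambda_i(s)$ for $s>0$. Hence $\alpha_i<\alpha_{i+1}$.

Let $\downarrow$ denote decreasing rearrangement. By \eqref{eq:sym}, Legendre duality and the ordering of $\nabla\Lambda$,
\[
\Lambda(q)=\max_{\lambda\in\fa_+}\big[((q+\varrho)^\downarrow-\varrho)\cdot\lambda-S(\lambda)\big].
\]
For $q=se_i$ with $s\ge0$, sorting moves the $i$-th entry to some position $j\le i$ and shifts the entries $j,\dots,i-1$ by one place. The sorted order maximizes the scalar product with $\lambda$, and consecutive entries of $\varrho$ differ by $1$. Therefore
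\[
\Lambda_i(s)=\max_{\lambda\in\fa_+}\ \max_{j\le i}\Big[s\lambda_j-\sum_{k=j+1}^i(\lambda_j-\lambda_k)-S(\lambda)\Big].
\]
Terms with $\lambda_j\le0$ are never positive. So the largest $s$ with $\Lambda_i(s)\le0$ is the number in \eqref{eq:main}.

\subsection{General Model: Synthesis}

We use the Mellin transform, in the spirit of \cite{Gui}, and descend through the triangular system, as is done for independent matrices in \cite{MS}. We prove by downward induction on $i$ that
\begin{equation}\label{eq:mom}
\EE[|X_0^i|^sV(\omega_0)]<\infty\qquad(0<s<\alpha_i),
\end{equation}
together with the tail asymptotics. Write $X=X_0^i$, $\alpha=\alpha_i$ and $\mathcal L_s=L_{se_i}$. Let $\alpha'=\alpha_{i+1}$, or $\alpha'=\alpha+1$ if $i=d$. By \eqref{eq:rec},
\[
X_1^i=A+I,\qquad A=e^{\ell_i}X,\qquad I=\sum_{j>i}R_{ij}X_0^j+\zeta^i .
\]
The induction hypothesis and \eqref{eq:drift} give $\EE[|I|^sV(\omega_1)]<\infty$ for $0<s<\alpha'$.

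\emph{Moments.} Iterate the recursion into the past. The remainder tends to zero in probability, since $\bar\lambda_i<0$. So $X$ is the sum of the past inputs $I$, each multiplied by the later factors $e^{\ell_i}$. For $0<s<\alpha$, the $s$-th moment of the $n$-th term, with weight $V(\omega_0)$, equals
\[
\EE[|I|^s\mathcal L_s^nV(z_1)]\le Ce^{n\Lambda_i(s)} .
\]
This decays geometrically. Minkowski's inequality, or subadditivity if $s<1$, gives \eqref{eq:mom}.

\emph{Continuation.} For $0<\operatorname{Re}s<\alpha$ and $g\in\cB$, let $\mathcal M_s(g)=\EE[|X|^sg(z_0)]$. Stationarity gives
\begin{equation}\label{eq:ren}
\mathcal M_s(g-\mathcal L_sg)=\mathcal E_s(g):=\EE\big[(|A+I|^s-|A|^s)\,g(z_1)\big].
\end{equation}
Put $\delta=\min(1,\alpha/2)$ and $p=\operatorname{Re}s>\delta$. Treating the cases $|I|\le|A|/2$ and $|I|>|A|/2$ separately, we find
\[
\big||A+I|^s-|A|^s\big|\le C_s\big(|A|^{p-\delta}|I|^\delta+|I|^p\big),
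\]
with $C_s$ locally bounded. By H\"older's inequality, the right side is integrable with weight $V(\omega_1)$ when $p<\alpha'$ and $(p-\delta)/\alpha+\delta/\alpha'<1$. Both inequalities hold at $p=\alpha$. So $\mathcal E_s$ is an analytic family of bounded functionals on $\cB$ in a strip $\delta<\operatorname{Re}s<\alpha+\varepsilon$.

By Lemma \ref{lem:pf}, $1-\mathcal L_s$ is invertible for $0<\operatorname{Re}s\le\alpha$, except at $s=\alpha$. There its inverse has a simple pole. Write $h=h_{\alpha e_i}$ and $\pi=\pi_{\alpha e_i}$. By \eqref{eq:ren}, $\mathcal M_s=\mathcal E_s(1-\mathcal L_s)^{-1}$. Hence the function
\begin{equation}\label{eq:pole}
\mathcal M_s(g)-\frac{c\,\pi(g)}{\alpha-s},\qquad c=\frac{\mathcal E_\alpha(h)}{\Lambda_i'(\alpha)},
\end{equation}
extends analytically to a neighborhood of the line $\operatorname{Re}s=\alpha$. Letting $s\uparrow\alpha$ with $g=1$ shows that $c\ge0$.

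\emph{Positivity.} By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Ch.~II]{Wid}. If $c=0$, it follows that $\EE|X|^s<\infty$ for some $s>\alpha$. But stationarity and \eqref{eq:var} give, for all $n$,
\[
\EE|X|^s\ge c_s\,\EE[Q^{-2s}\mathcal L_s^{n-1}1(z_1)],\qquad c_s>0 .
\]
The right side tends to infinity by Fatou's lemma, because $\Lambda_i(s)>0$. So $c>0$.

\emph{Inversion.} We use the Wiener--Ikehara theorem \cite[Ch.~V]{Wid}. It states that if $J$ is nondecreasing, and $\int_0^\infty e^{-st}dJ(t)-c'/(s-1)$ is defined for $\operatorname{Re}s>1$ and extends continuously to $\operatorname{Re}s=1$, then $e^{-t}J(t)\to c'$. By \eqref{eq:pole} it applies to
\[
J(t)=\EE\big[|X|^{\alpha+1};\,1\le|X|\le e^t\big],\qquad c'=c\,\pi(1).
\]
Integration by parts then gives
\[
\PP(|X|>e^t)=\int_{(t,\infty)}e^{-(\alpha+1)t'}dJ(t')\sim\frac{c\,\pi(1)}{\alpha}\,e^{-\alpha t}.
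\]
This completes the induction. Finally, $|X_0^1|\le|x|\le|X_0^1|+\sum_{j>1}|X_0^j|$, and the last sum has a strictly thinner tail. So $|x|$ has the same tail asymptotics as $|X_0^1|$. Theorem \ref{th:2} is proved.

\section{Swimmers in the Navier--Stokes Flow}\label{sec:ns}

\begin{theorem}\label{th:3}
Let $\nu>0$, let the forcing satisfy (F), and let $\Phi$ be any real $2\times2$ matrix. Then the velocity gradient along a fluid trajectory of \eqref{eq:ns} satisfies (H1)--(H3). Hence Theorem \ref{th:1} holds for this flow, and Theorem \ref{th:2} holds for every stabilizing $\Phi$.
\end{theorem}

We first collect the tools. Let $\|f\|_s=\|(-\Delta)^{s/2}f\|$ and $\tilde B(f,g)=B(f,g)+B(g,f)$. Incompressibility and Sobolev embedding give
\begin{equation}\label{eq:B}
\begin{gathered}
\langle B(f,g),g\rangle=0,\qquad \|B(f,g)\|\le C\|f\|_{1/2}\|g\|_1,\qquad \|B(f,g)\|_{-1}\le C\|f\|_{1/2}\|g\|,\\
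|\sigma[f]|\le C\|f\|_{7/6}\le C\|f\|_1^{2/3}\|f\|_{3/2}^{1/3}.
\end{gathered}
\end{equation}
For paths put $\en f^2=\sup_t\|f\|^2+\int\|f\|_1^2\,dt$. Since $\|f\|_{1/2}^2\le\|f\|\|f\|_1$, the norms of $B(f,g)$ in $L^{4/3}_tH$ and in $L^2_tH^{-1}$ are at most $C\en f\,\en g$. If $\dot y=\nu\Delta y+G$, the smoothing of the heat semigroup gives, for $\tau\le1$,
\begin{equation}\label{eq:heat}
\int_0^\tau\|y\|_{3/2}\,dt\le C\tau^{1/4}\Big(\|y_0\|+\int_0^\tau\|G\|\,dt\Big),\qquad
\|y_1\|_{1/4}\le C\big(\|y_0\|+\|G\|_{L^{4/3}_tH}\big).
\end{equation}

We also need the algebra of the modes. Modulo $E_k+E_l$,
\[
\tilde B(e^{ik\cdot\theta},e^{il\cdot\theta})=\pm(k^\perp\cdot l)\big(|k|^{-2}-|l|^{-2}\big)e^{i(k+l)\cdot\theta}.
\]
Call a pair $k,l$ \emph{admissible} if the two vectors are not parallel and have different lengths. Then
\begin{equation}\label{eq:alg}
\begin{gathered}
B(f,f)\in E_k\quad\text{for }f\in E_k,\\
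E_{k+l}\subset E_k+E_l+\operatorname{span}\tilde B(E_k,E_l)\quad\text{for admissible }k,l .
\end{gathered}
\end{equation}
Start from $\cK$ and repeatedly adjoin $k+l$, where $k$ has already been obtained, $l\in\cK$, and the pair is admissible. Under (F) this procedure produces all of $\mathbb Z^2\setminus\{0\}$ \cite[Cor.~4.5]{HM}. We call this fact \emph{saturation}.

\subsection{Smoothing and Dissipation}

For continuous $w$, the difference $\omega-w$ solves the heat equation with source $\nu\Delta w-B(\omega,\omega)$. By \eqref{eq:B}, the usual Galerkin argument gives a unique solution in $L^2_tH^1\cap H^1_tH^{-1}$. Put $K=1+\en\omega+\sup_t\|w\|$ on $[0,1]$. By \eqref{eq:heat} and \eqref{eq:B},
\[
\|\omega_1\|_{1/4}+\int_0^1\|\omega\|_{3/2}\,dt\le CK^2,\qquad \int_0^1|\sigma_t|\,dt\le CK^{4/3}.
\]
The variations in a direction $(y_0,b)$ satisfy
\begin{equation}\label{eq:lin}
\dot y=\nu\Delta y-\tilde B(\omega,y)+\dot b,\qquad W_1^{-1}DW_1=\int_0^1W_t^{-1}\sigma[y_t]W_t\,dt .
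\end{equation}
Young's inequality gives $|\langle B(y,\omega),y\rangle|\le\frac\nu2\|y\|_1^2+C\|\omega\|_1^{4/3}\|y\|^2$. Gronwall's lemma, followed by \eqref{eq:heat}, yields
\begin{equation}\label{eq:linb}
\en y+\|y_1\|_{1/4}+\int_0^1\|y\|_{3/2}\,dt\le e^{CK^{4/3}}\big(\|y_0\|+\|\dot b\|_{L^2}\big).
\end{equation}
The same energy estimate solves the linearized equation uniquely for any source in $L^2_tH^{-1}$. By the implicit function theorem, the solution depends smoothly on $(\omega_0,w)$. By \eqref{eq:heat}, so do $\sigma\in L^1(0,1)$ and $W$. Thus the bounds required in (H1) hold with $H'=H^{1/4}$ and $Q=\exp(CK^{4/3})$.

The Sobolev norms of $\omega$ equal those of $\Omega$, so the standard enstrophy estimates apply \cite[Lemma~4.10]{HM}, \cite[Prop.~2.3]{CR}. They give $\eta_0>0$, $\gamma_0<1$ and $C$ such that, for $0<\varepsilon\le\eta_0$,
\[
\EE e^{\varepsilon\en\omega^2}\le Ce^{C\varepsilon\|\omega_0\|^2},\qquad \EE e^{\varepsilon\|\omega_1\|^2}\le Ce^{\gamma_0\varepsilon\|\omega_0\|^2}.
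\]
Since $4/3<2$ and $\sup\|w\|$ has Gaussian tails, the first estimate gives $\EE Q^p\le C_{p,\varepsilon}e^{\varepsilon\|\omega_0\|^2}$ for all $p,\varepsilon>0$. The Cauchy--Schwarz inequality now proves (H1), with $\eta=\eta_0/4$ and any $\gamma\in(\gamma_0,1)$.

\subsection{Linear Controllability}

We adapt the quadratic variation argument of Mattingly and Pardoux \cite{MP}. Write $w=\sum_jw^jg_j$, where $(g_j)$ is a basis of $E$ and the $w^j$ are independent standard Brownian motions. Almost surely, their covariations along dyadic partitions are $\delta_{jk}t$. Almost surely, by parabolic regularity, $\omega$ is continuous from $(0,1]$ to every $H^m$. Fix a path with both properties.

Suppose that $\chi\in H$ and a traceless matrix $A$ satisfy $\langle\chi,D_b\omega_1\rangle+\tr(AW_1^{-1}D_bW_1)=0$ for all polynomial $b$. We must show that $\chi=0$ and $A=0$. Put $A_t=W_tAW_t^{-1}$. For $f\in H$ define
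\[
p_s(f)=\langle\chi,y_1\rangle+\int_s^1\tr(A_t\sigma[y_t])\,dt,
\]
where $y$ solves \eqref{eq:lin} on $[s,1]$ with $b=0$ and $y_s=f$. By the proof of \eqref{eq:linb}, these functionals are bounded uniformly in $s$.

If $y$ instead solves the equation with a source $G$, Duhamel's formula shows that the same expression equals $p_s(y_s)+\int_s^1p_t(G_t)\,dt$. Applying this to a constant path $y=f\in H^2$ gives
\begin{equation}\label{eq:adj}
p_s(f)=\langle\chi,f\rangle+\int_s^1\Big[\tr(A_t\sigma[f])+p_t\big(\nu\Delta f-\tilde B(\omega_t,f)\big)\Big]dt .
\end{equation}
In particular $|p_t(f)-p_s(f)|\le C|t-s|\,\|f\|_2$ on each interval $[\tau,1]$ with $\tau>0$. Our assumption says that $\int_0^1p_t(\dot b_t)\,dt=0$ for all polynomial $b$. Hence $p_t$ vanishes on $E$ for all $t\in(0,1]$.

Suppose that $p_t$ vanishes on $E_k$ for all $t\in(0,1]$, and let $f\in E_k$. Then \eqref{eq:adj} gives
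\[
\sum_jp_t\big(\tilde B(g_j,f)\big)\,w_t^j=\tr(A_t\sigma[f])-p_t\big(\tilde B(\omega_t-w_t,f)\big).
\]
On $[\tau,1]$ the right side is Lipschitz in $t$, because $\omega-w$ is Lipschitz with values in $H^3$. So its quadratic variation is zero. The coefficients on the left are Lipschitz, so the left side has quadratic variation $\int_\tau^1\sum_jp_t(\tilde B(g_j,f))^2dt$. Thus $p_t$ vanishes on $\tilde B(E,E_k)$.

By \eqref{eq:alg} and saturation, $p_t=0$ for all $t\in(0,1]$. Taking $t=1$ gives $\chi=0$. Then \eqref{eq:adj} gives $\tr(A_t\sigma[f])=0$ for all smooth $f$. The matrices $\sigma[\cos k\cdot\theta]=k^\perp k^T/|k|^2$ span the traceless matrices, so $A=0$. This proves (H2).

\subsection{Controllability}

We use the method of Agrachev and Sarychev \cite{AS}, in the scaling form of \cite{GHM}. The additional point needed here is that the vorticity can be steered while producing almost no strain.

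Write $\omega\rightsquigarrow\omega'$ if, for every $\varepsilon>0$, some forcing path of duration less than $\varepsilon$ takes $\omega$ to within $\varepsilon$ of $\omega'$, with $\int|\sigma_t|\,dt<\varepsilon$. This relation is closed in $\omega'$. It is transitive, by continuous dependence on the initial state. We claim that it holds for all pairs.

Let $\chi\in E$, let $\psi$ be a mean-zero trigonometric polynomial, and put $\beta=\tau^{-1/2}$. Solve \eqref{eq:ql} on $[0,\tau]$ from $\omega+\beta\psi$, with $w_t=t\chi/\tau$. Write the solution as $y_t+\beta\psi$. We show that, as $\tau\to0$,
\begin{equation}\label{eq:scal}
y_\tau\to\omega+\chi-B(\psi,\psi),\qquad\int_0^\tau|\sigma_t|\,dt\to0 .
\end{equation}
The equation for $y$ is
\[
\dot y=\nu\Delta y-B(y+\beta\psi,y)-\beta B(y,\psi)+\beta\nu\Delta\psi+\beta^2(\chi-B(\psi,\psi)).
\]
It gives $\frac{d}{dt}\|y\|^2+\nu\|y\|_1^2\le C\beta^2(1+\|y\|^2)$. As $\beta^2\tau=1$, we get $\en y\le C$ on $[0,\tau]$, and so $\int_0^\tau\|y\|_{1/2}\,dt\le C\tau^{3/4}$. All terms of the equation after $\nu\Delta y$ are therefore bounded in $L^1_tH$. By \eqref{eq:heat}, $\int_0^\tau|\sigma_t|\,dt\le C(\beta\tau+\tau^{1/4})\to0$.

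Next let $\bar y_t=e^{\nu t\Delta}\omega+(t/\tau)(\chi-B(\psi,\psi))$, so that $\int_0^\tau\|\bar y\|_1^2\,dt\to0$. The difference $f=y-\bar y$ starts at $0$ and solves $\dot f=\nu\Delta f-B(y+\beta\psi,f)+G$, where
\[
G=-B(y+\beta\psi,\bar y)-\beta B(y,\psi)+O(\beta).
\]
The energy inequality gives
\[
\|f_\tau\|\le\int_0^\tau\|G\|\,dt\le C\Big(\int_0^\tau\|\bar y\|_1^2\,dt\Big)^{1/2}+C\tau^{1/4}\to0 .
\]
This proves \eqref{eq:scal}.

Let $\mathcal A$ be the set of $\chi\in H$ such that $\omega\rightsquigarrow\omega+\chi$ for all $\omega$. It is closed under limits and under addition. It contains $E$, by \eqref{eq:scal} with $\psi=0$. If $\R\psi\subset\mathcal A$, then $-B(\psi,\psi)\in\mathcal A$. To see this, add $\beta\psi$, run the unforced equation for time $\tau$, and subtract $\beta\psi$. Here one fixes $\tau$ first, then the last path, and then the first.

Suppose $E_k,E_l\subset\mathcal A$, and take $\psi=f\pm g$ with $f\in E_k$ and $g\in E_l$. The first line of \eqref{eq:alg} gives $\pm\tilde B(f,g)\in\mathcal A$. The second then gives $E_{k+l}\subset\mathcal A$ for admissible pairs. By saturation $\mathcal A=H$, which proves the claim.

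It remains to produce strain. For $k\in\cK$ and smooth $c$ supported in $(0,\tau)$, the shear $\omega_t=c(t)\cos k\cdot\theta$ has $B(\omega,\omega)=0$. So it solves \eqref{eq:ql} for a suitable $w$, and it leads from $0$ to $0$. Let $\tau\to0$, keeping $c$ of one sign and $\int c$ fixed. The propagator of this loop tends to $\exp(|k|^{-2}k^\perp k^T\int c)$. For two non-parallel $k\in\cK$, these matrices generate $SL_2(\R)$.

Now let $\omega,\omega'\in H$ and $P\in SL_2(\R)$. Choose three short paths, in this order.
\begin{itemize}\itemsep0pt
\item The last path takes a ball around $0$ close to $\omega'$, with propagator close to $1$.
\item The middle path is a sequence of shears. It takes a smaller ball around $0$ into the first ball, with propagator close to $P$.
\item The initial path takes $\omega$ into the smaller ball, with propagator close to $1$.
\end{itemize}
Before the last path insert an unforced pause, so that the total duration is $1$. During the pause $\|\omega_t\|$ does not increase. By \eqref{eq:heat}, $\int|\sigma_t|\,dt$ over the pause is small if the first ball is small. So $(\omega_1,W_1)$ is as close as we wish to $(\omega',e^{-\Phi}P)$. This proves (H3) and Theorem \ref{th:3}.

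\subsection{Tail Exponent versus Gain}

Take the scalar feedback $\Phi=\phi\cdot1$ of \cite{Ch}. The finite-time exponents of the uncontrolled flow are $(a,-a)$, with $a\ge0$. Let $S_0(a)$ be their Cram\'er function and $\bar a$ its zero. Theorem \ref{th:1} gives $\bar a>0$, which recovers the Lagrangian chaos of \cite{CR} for this forcing.

\begin{corollary}
Under the assumptions of Theorem \ref{th:3}, the linearized separation has a steady state exactly when $\phi>\bar a$. Its two tail exponents are
\[
\alpha_1=\min_{a>\phi}\frac{S_0(a)}{a-\phi},\qquad \alpha_2=\min_{a>\phi}\frac{S_0(a)+2a}{a-\phi}>\alpha_1+2 .
\]
As $\phi\downarrow\bar a$,
\[
\alpha_1=2S_0''(\bar a)(\phi-\bar a)+O\big((\phi-\bar a)^2\big).
\]
If $\alpha_1$ is affine on any interval of gains, then $S_0(a)=(a-\bar a)^2/(2\bar a)$, and $\alpha_1=2(\phi/\bar a-1)$ for all $\phi>\bar a$.
\end{corollary}

\begin{proof}
The closed-loop exponents are $(a-\phi,-a-\phi)$, and the second is negative. So only $j=1$ contributes to \eqref{eq:main}. This gives both formulas. The minima are attained because $S_0(\phi)>0$ and $S_0$ is superlinear. The inequality follows from $2a/(a-\phi)>2$.

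Let $\Lambda_0(s)$ be $\Lambda(se_1)$ for $\Phi=0$. Then $S_0$ is its Legendre transform on $a\ge0$, and $\alpha_1$ solves $\Lambda_0(s)/s=\phi$. Since $\Lambda_0(s)/s=\bar a+s/(2S_0''(\bar a))+O(s^2)$, the expansion follows. If $\alpha_1$ is affine on an interval, then so is $\Lambda_0(s)/s$. By analyticity $\Lambda_0$ is then a quadratic polynomial. The symmetry \eqref{eq:sym} reads $\Lambda_0(s)=\Lambda_0(-2-s)$, which forces $\Lambda_0(s)=\bar a\,s(s+2)/2$.
\end{proof}

The leading term at the threshold is the exponent proposed in \cite{Ch}. The same expansion holds for any noise in general position. The component along $f_2$ has a fat tail even though its own finite-time exponent is always negative. It also has finite variance at every stabilizing gain.

Away from the threshold, linearity in the gain is not universal. In Section \ref{sec:ou} take $\Gamma(\omega)=\omega(1+\|\omega\|^2)^{-1/4}$, and put $K=1+\|\omega\|+\sup\|w\|$. For $\Phi=0$ and $s\ge0$ we have $s\ell_1\le CsK^{1/2}\le C_\varepsilon s^{4/3}+\varepsilon K^2$. Taking $\varepsilon$ small gives $L_{se_1}V\le Ce^{Cs^{4/3}}V$, and so $\Lambda_0(s)\le C(1+s^{4/3})$. Therefore $\alpha_1\ge c\phi^3$ for large $\phi$.

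\subsection*{Conclusions and Path Forward}

Under (H1)--(H3), a stabilized linear system has one exact power law for each Oseledets direction. The joint Cram\'er function determines all the exponents through \eqref{eq:main}. The hypotheses hold for the two-dimensional Navier--Stokes flow with forcing (F), so for this flow neither the Cram\'er function nor the algebraic tail has to be assumed.

Several questions remain open. We have not decided whether $S_0$ can be an exact parabola for a Navier--Stokes flow, and the proofs give no estimates as $\nu\to0$. We have treated only the linearized separation. It would be useful to find the range of scales on which the true separation follows the same law, and to allow feedback that senses the local strain.

\end{document}
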